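# Short Proofs for Sampler Drift in Masked Diffusion Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked diffusion language model that fills several positions at once ignores the dependence among them, so its output drifts away from the distribution whose conditionals it uses. The linearization theorem of Han (2026) describes this drift near a product distribution on $L$ positions: every interaction is scaled by an explicit probability, up to a quadratic remainder. We prove the theorem, with its original range and constant, from two observations. The output is a power series whose coefficients grow at most geometrically, and on a single interaction the sampler is exactly linear. The same coefficient bound gives the local contraction of total correlation, and a more careful count gives the optimal remainder. We also prove Han's speed limit for termination, adaptive groups included, by one coupling with $n$ independent exact samples.

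## 1 Introduction

Masked diffusion language models (Austin et al., 2021; Sahoo et al., 2024; Nie et al., 2025) gain speed by committing a group of tokens in each step. Members of a group do not see one another, so even exact conditionals produce the wrong joint law. The divergence incurred in one pass has been bounded and characterized in information-theoretic terms (Li & Cai, 2025; Chen et al., 2026).

Han (2026) asks what this error does to a model retrained on its own samples. The main theorem of that paper linearizes the sampler around a product distribution, and its results on contraction, fixed points and local convergence rest on this theorem. Its proof takes the logarithm of the output density, estimates the error, exponentiates with a second estimate, and checks the resulting constant numerically. A separate headline result, the speed limit, bounds how much a parallel pass can lower the probability of writing no end token.

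This paper gives simpler proofs of both results and assumes nothing from Han (2026). Our contributions:

- *Linearization from a geometric series* (Section 3.1). The remainder is the tail of a geometric series with ratio at most $1/2$. The linear term is found by running the sampler on one interaction.
- *Contraction and the optimal remainder* (Sections 3.1 and 3.2). The same series gives the local contraction theorem. It also shows that the best constant in the linearization is $16(\sqrt e-\frac32)\approx2.38$, in place of $8$.
- *The speed limit from a coupling* (Section 3.3). The sampler can be run so that it writes no end token in a set unless one of $n$ independent exact samples has one there.

## 2 Setup

**Parallel decoding.** Let $q$ be a distribution on $\mathcal X^L$, with $\mathcal X$ finite. A *schedule* $G$ is an ordered partition of $[L]$ into groups. Write $V_i$ for the union of the groups that precede the group of $i$. Position $i$ is drawn from $q(\cdot\mid x_{V_i})$, independently of the rest of its group. If $G$ is drawn in advance from a law $\nu$, called *state independent*, the output law is
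$$
S_\nu(q)(x)=\mathbb E_{G\sim\nu}\prod_{i=1}^L q(x_i\mid x_{V_i}).
$$
An *adaptive* sampler $S$ may choose each group from the earlier groups, the decoded values and its own randomness, before the values of that group are drawn. Conditionals at contexts of probability zero are set by a fixed convention.

**Interactions.** Let $\mu$ be a product distribution of full support, and let $u$ satisfy $\mathbb E_\mu u=0$ and $\|u\|_\infty=U$. The operators $P_i$ that average out $x_i$ are commuting orthogonal projections of $L^2(\mu)$. Put
$$
u^V=\mathbb E_\mu[u\mid x_V]=\prod_{i\notin V}P_i\,u,
\qquad
u_B=\prod_{i\in B}(I-P_i)\prod_{i\notin B}P_i\,u .
$$
It follows that $u=\sum_{B\ne\emptyset}u_B$ is an orthogonal sum, the ANOVA decomposition (Hoeffding, 1948; Efron & Stein, 1981), and that
$$
(u_B)^V=\mathbf 1[B\subseteq V]\,u_B. \tag{1}
$$
Let $\rho_B$ be the probability under $\nu$ that some position of $B$ is decoded strictly after all the others in $B$. Equivalently, the last group to meet $B$ meets it in a single position.

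**The output density.** For $U|\varepsilon|<1$, the distribution $q=\mu(1+\varepsilon u)$ has marginals $q(x_V)=\mu(x_V)(1+\varepsilon u^V)$. A conditional is a ratio of two marginals, so
$$
\frac{S_\nu(q)}{\mu}
=\mathbb E_{G\sim\nu}\prod_{i=1}^L\frac{1+\varepsilon u^{V_i\cup\{i\}}}{1+\varepsilon u^{V_i}} . \tag{2}
$$
Han's proof also starts from this formula.

## 3 What one parallel pass does

### 3.1 Near independence: a geometric series

**Theorem 3.1 (Linearization; Han, 2026, Thm. 3.1).** *For every state-independent $\nu$ and every $q=\mu(1+\varepsilon u)$ with $|\varepsilon|\le1/(4LU)$,*
$$
S_\nu(q)=\mu\Bigl(1+\varepsilon\sum_{B\ne\emptyset}\rho_B\,u_B+R\Bigr),
\qquad \|R\|_\infty\le 8L^2U^2\varepsilon^2 .
$$

The product in (2) has $2L$ factors, so its term of degree $k$ in $\varepsilon$ is at most $\theta^k$ in absolute value, where $\theta=2LU|\varepsilon|$. The hypothesis says that $\theta\le\frac12$, and the remainder bound is $\theta^2+\theta^3+\dots\le2\theta^2$. The linear term comes from the exact identity
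$$
S_\nu\bigl(\mu(1+\varepsilon u_B)\bigr)=\mu(1+\varepsilon\rho_Bu_B),
$$
which holds because only a position of $B$ that sees all the rest of $B$ is affected by $u_B$. Appendix A.1 gives the proof.

Let $\mathrm{TC}(q)=\sum_iH(q_i)-H(q)$ denote the total correlation, in nats.

**Theorem 3.2 (Local contraction; Han, 2026, Thm. 3.3).** *Let $L\ge2$ and $\rho_*=\max_{|B|\ge2}\rho_B$. If $|\varepsilon|\le1/(8LU)$ in Theorem 3.1, then*
$$
\mathrm{TC}(S_\nu(q))\le\rho_*^2\,\mathrm{TC}(q)+56\,L^4U^3|\varepsilon|^3 .
$$

Both total correlations are again power series with geometrically bounded coefficients. Their quadratic terms compare through $\rho_B\le\rho_*$, and the rest is a geometric tail (Appendix A.2).

### 3.2 The optimal remainder

Two denominators in (2) can always be removed. Taking this into account makes the coefficient bound sharp.

**Proposition 3.3 (Optimal remainder).** *Let $L\ge2$ and $\delta=U|\varepsilon|<1$, and define $R$ as in Theorem 3.1. Then*
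$$
\|R\|_\infty\le r_L(\delta):=\frac{(1+\delta)^L}{(1-\delta)^{L-2}}-1-(2L-2)\delta .
$$
*For each $L$ and $\delta$ this bound is best possible, even for binary sequences and a fixed schedule. The smallest constant that can replace $8$ in Theorem 3.1 for all $L$ is $16(\sqrt e-\frac32)$.*

In particular, the factor $L^2$ in Theorem 3.1 is necessary (Appendix A.3).

### 3.3 Termination: a coupling

Every token is either an end token, written E, or content. Call this its *mark*. The *E hazard ignores content* if the conditional law of the mark of a masked position depends on the context only through the marks of the decoded positions. Contexts of probability zero are included in this condition. It is automatic when $q$ is binary, with one token of each kind.

Suppose the condition holds and $\mathbb P_q(\text{no E in }V)>0$. Averaging over the all-content contexts on $V$ shows that, at each of them, the sampler writes E at position $j$ with probability
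$$
\mathbb P_q(j\text{ is E}\mid\text{no E in }V). \tag{3}
$$

**Theorem 3.4 (Speed limit; Han, 2026, Thm. 3.6).** *Let $S$ be a sampler, possibly adaptive, that uses groups of size at most $n$ and decodes the set $D$ first. If $q$ is binary or has an E hazard that ignores content, then*
$$
\mathbb P_{S(q)}(\text{no E in }D)\ge\mathbb P_q(\text{no E in }D)^n .
$$

The right side is the probability that $n$ independent samples of $q$ all avoid E in $D$. A step needs at most $n$ independent marks, so it can read one from each sample. The same samples serve in every step until one of them has an E at a decoded position. How the groups are chosen plays no role (Appendix B).

## 4 Comparison with the original proofs

Table 1 lists the steps that are replaced. Besides (2), we share two facts with Han's proofs: at most one position of $B$ sees all the others, and total correlation is a difference of divergences from $\mu$.

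*Table 1. Ingredients of the proofs.*

| Step | Han (2026, Apps. B.2, B.4, F) | This paper |
|---|---|---|
| Remainder in Theorem 3.1 | Taylor bound for the logarithm, Taylor bound for the exponential, the check $3.125\,e^{5/8}+2<8$ | Tail of a geometric series |
| Linear term in Theorem 3.1 | ANOVA expansion of every factor and a count of multiplicities | Exact output on one component |
| Theorem 3.2 | Third-order lemma with two sign cases, then cross terms with $R$ by Cauchy–Schwarz | Tail of a geometric series |
| Theorem 3.4 | Chain rule, a bound for each group, backward induction for adaptive groups | One inclusion of events |

## 5 Related work

**Interactions under parallel decoding.** The closest work is Han (2026), to whom the statements of Theorems 3.1, 3.2 and 3.4 are due. Han reports that Li et al. (2026) found the first-order law for one pass independently. Yang & Li (2027) show that, to second order, the divergence of a pass is governed by the interactions whose last positions are tied. We have not examined the proofs in these two papers and claim no priority for the evaluation on a single component. We compare with Han's proof because it is the only one we know of with the explicit remainder.

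**Majorants and couplings.** Bounding a power series term by term by a geometric one is Cauchy's method of majorants. Series expansions of information measures around a product distribution are standard; a recent treatment is arXiv:2612.30410. Assembling a sequence from independent samples is the usual picture in recombination models (Baake & Baake, 2016; Caputo & Sinclair, 2018), and reusing the unexposed part of a sample is the principle of deferred decisions (Motwani & Raghavan, 1995). Azangulov et al. (2026, App. E.2) couple a sampler with a single exact sample to bound total variation.

## 6 Limitations and conclusion

**Limitations.** The original proofs are elementary too, so the gain lies in the estimates and the induction that are no longer needed. Like the original theorems, ours assume exact conditionals and exclude rules that inspect a value before committing it. Proposition 3.3 concerns the worst case, approached by very unbalanced marginals. We do not address Han's conjecture on global convergence.

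**Conclusion.** Near independence the parallel sampler is a product of $2L$ simple power series, and this accounts for the remainders in both local theorems. The exponent in the speed limit is the number of independent samples that suffice to supply one step.

## Impact Statement

This work simplifies and sharpens known theorems. It involves no models or data.

## AI Disclosure Statement

The proofs and the text were produced by Claude, a language model. They have not been verified by a proof assistant.

## A Proofs for Sections 3.1 and 3.2

### A.1 Linearization (Theorem 3.1)

**Proof.** *The series.* Expand the reciprocal of each denominator in (2) as a geometric series. The product then has $2L$ factors, each a power series in $\varepsilon$ with constant term $1$ and $k$-th coefficient at most $U^k$ in absolute value. There are at most $(2L)^k$ ways to distribute a degree $k$ among $2L$ factors. Hence
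$$
\frac{S_\nu(q)}{\mu}=1+\sum_{k\ge1}c_k\varepsilon^k,
\qquad \|c_k\|_\infty\le(2LU)^k. \tag{4}
$$
Since $2LU|\varepsilon|\le\frac12$, the terms with $k\ge2$ contribute at most $2(2LU\varepsilon)^2=8L^2U^2\varepsilon^2$.

*One interaction.* By (2), $c_1$ is linear in $u$, so it suffices to find it when $u=u_B$. By (1), the $i$-th ratio in (2) is then $1+\varepsilon u_B$ if $i\in B$ and $B\setminus\{i\}\subseteq V_i$, and is $1$ otherwise. There is at most one such $i$, and it exists with probability $\rho_B$. So (2) equals $1+\varepsilon\rho_Bu_B$, and $c_1=\rho_Bu_B$. $\square$

### A.2 Local contraction (Theorem 3.2)

**Proof.** *The series.* Consider a distribution $r=\mu(1+v)$ with $v=\sum_{k\ge1}c_k\varepsilon^k$, where $\mathbb E_\mu c_1=0$, $\|c_k\|_\infty\le M^k$ and $M|\varepsilon|\le\frac14$. The coefficients of each $v^{\{i\}}$ obey the same bounds. As $\mu$ is a product,
$$
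\mathrm{TC}(r)=\mathrm{KL}(r\|\mu)-\sum_i\mathrm{KL}(r_i\|\mu_i)
=\mathbb E_\mu\phi(v)-\sum_i\mathbb E_\mu\phi(v^{\{i\}}),
$$
where
$$
\phi(z)=(1+z)\log(1+z)-z=\sum_{j\ge2}\frac{(-z)^j}{j(j-1)} .
$$
We may substitute the series for $v$ and regroup, because $\sum_k\|c_k\|_\infty|\varepsilon|^k\le\frac13$.

The coefficient of $\varepsilon^k$ in $\phi(v)$ has one term for each way of writing $k$ as an ordered sum of two or more positive integers. There are fewer than $2^{k-1}$ such terms, each at most $M^k/2$ in absolute value. The degrees $k\ge3$ therefore contribute at most $\frac14\sum_{k\ge3}(2M|\varepsilon|)^k\le4M^3|\varepsilon|^3$. The same holds for each $\phi(v^{\{i\}})$.

The quadratic coefficient of $\mathrm{TC}(r)$ is $\frac12\bigl(\|c_1\|_2^2-\sum_i\|c_1^{\{i\}}\|_2^2\bigr)$, with norms in $L^2(\mu)$. By orthogonality,
$$
\Bigl|\mathrm{TC}(r)-\frac{\varepsilon^2}2\sum_{|B|\ge2}\|(c_1)_B\|_2^2\Bigr|
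\le4(L+1)M^3|\varepsilon|^3. \tag{5}
$$

*Comparison.* Apply (5) to $q$, with $M=U$ and $c_1=u$. By (4) it also applies to $S_\nu(q)$, with $M=2LU$ and $c_1=\sum_B\rho_Bu_B$. Since $\rho_B\le\rho_*\le1$ for $|B|\ge2$,
$$
\mathrm{TC}(S_\nu(q))-\rho_*^2\,\mathrm{TC}(q)
\le4(L+1)(8L^3+1)U^3|\varepsilon|^3\le54\,L^4U^3|\varepsilon|^3 .
$$
The last step uses $L+1\le\frac32L$ and $8L^3+1\le9L^3$. $\square$

### A.3 The optimal remainder (Proposition 3.3)

**Proof.** *Upper bound.* The denominators of the first group in (2) equal $1$, because $u^\emptyset=0$. If that group is a single position, its numerator also cancels a denominator of the second group. So at most $L$ numerators and $L-2$ denominators remain. In absolute value, the coefficients of their product are at most those of $(1+U\varepsilon)^L(1-U\varepsilon)^{-(L-2)}$. Summing over the degrees $k\ge2$ gives $r_L(\delta)$.

*Sharpness.* Take $\mathcal X=\{0,1\}$, $\mu_i(1)=\eta$ and $G=(\{1,2\},\{3,\dots,L\})$, with no second group if $L=2$. Let $w$ equal $0$ at $(0,\dots,0)$, $-1$ at $(1,1,0,\dots,0)$, and $1$ elsewhere. Put $u=(w-\mathbb E_\mu w)/\|w-\mathbb E_\mu w\|_\infty$ and $\varepsilon=\delta$.

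As $\eta\to0$, the value of $u^V$ at $x=(1,\dots,1)$ tends to the value of $w$ at the indicator vector of $V$. At this $x$, all $L$ numerators tend to $1+\delta$, the $L-2$ denominators of the second group tend to $1-\delta$, and $c_1$ tends to $2L-2$. Thus $R(x)\to r_L(\delta)$.

*The constant.* The logarithmic derivative of $(1+\delta)^L(1-\delta)^{-(L-2)}$ is $(2L-2-2\delta)/(1-\delta^2)$, which is at most $2L-2$ when $(L-1)\delta\le1$. For $\delta\le1/(4L)$, put $y=(2L-2)\delta\le\frac12$. Since $(e^y-1-y)/y^2$ is increasing,
$$
r_L(\delta)\le e^y-1-y\le4\bigl(\sqrt e-\tfrac32\bigr)y^2\le16\bigl(\sqrt e-\tfrac32\bigr)L^2\delta^2 .
$$
At $\delta=1/(4L)$ we have $L^2\delta^2=\frac1{16}$, and $r_L(\delta)\to\sqrt e-\frac32$ as $L\to\infty$, so no smaller constant works. For $L=1$ the remainder is zero. $\square$

## B Termination: proof for Section 3.3

**Proof of Theorem 3.4.** *The coupling.* Draw $Y^1,\dots,Y^n$ independently from $q$. As long as none of them has an E in the decoded set $V$, give the $s$-th position of the next group the mark that $Y^s$ has at that position. Do everything else as the sampler prescribes, with independent randomness: the choice of groups, the choice of a token given its mark, and all steps after the copying stops.

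*The output has law $S(q)$.* While the copying continues, all copied marks have been content. The event that it continues after a given history is therefore the intersection of $\{\text{no }Y^s\text{ has an E in }V\}$ with an event in the other randomness. Given this event, the $Y^s$ are independent with law $q(\cdot\mid\text{no E in }V)$. By (3), the marks of the next group are independent and have the prescribed laws.

*The inclusion.* With probability $\mathbb P_q(\text{no E in }D)^n$, no $Y^s$ has an E in $D$. In that case the copying lasts until all of $D$ is decoded, and the output has no E in $D$. $\square$
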